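# A short proof of the convergence rate of $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence rate theorem of Ding and Han for linear ill-posed problems regularized by $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$, $\alpha>\beta\geqslant0$. The data space is a Hilbert space, the fidelity exponent lies in $[1,2]$, and the exact solution is sparse and satisfies their source condition. By the Cauchy–Schwarz inequality, the penalty lies below a weighted $\ell_1$-norm that touches it at any prescribed point and has weights in $[\alpha-\beta,\alpha]$. This is all that is needed to handle the non-convexity. We obtain every estimate of the theorem, with constants no larger than the original ones. For a fixed ratio $\beta/\alpha$, the rate $O(\delta)$ follows under *a priori* and *a posteriori* parameter choices. The same comparison yields the well-posedness of the method.

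Keywords: sparsity regularization, non-convex, convergence rate, source condition, weighted $\ell_1$-norm

## 1. Introduction

We consider the recovery of a sparse sequence from an ill-posed equation

$$Ax=y, \tag{1.1}$$

in which $A$ is a bounded linear operator from the real space $\ell_2$ into a real Hilbert space $Y$. Only a perturbation $y^\delta$ of $y$ is available, with $\|y^\delta-y\|_Y\leqslant\delta$ and $\delta>0$. Ding and Han [1] regularize (1.1) by

$$\min_{x\in\ell_2}\ \mathcal J^\delta_{\alpha,\beta}(x)=\frac1q\|Ax-y^\delta\|_Y^q+\mathcal R_{\alpha,\beta}(x),\qquad \mathcal R_{\alpha,\beta}(x):=\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2}, \tag{1.2}$$

where $1\leqslant q\leqslant2$ and $\alpha>\beta\geqslant0$. Their main result [1, theorem 2.18] bounds the error and the residual of a minimizer when the exact solution $x^\dagger$ is sparse and the unit vectors on its support lie in the range of $A^*$.

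Regularization with sparsity constraints goes back to [2]. For the convex case $\beta=0$, the rate $O(\delta)$ is derived from a variational inequality in [3], and a short proof of such an inequality, by splitting the index set, is given in [4, lemma 5.1 and theorem 5.2]. Source conditions on unit vectors are used for separable non-convex penalties in [5, 6]. The case $\alpha=\beta$ is studied in finite dimensions in [7]. In [8, proof of theorem 2.1], it is treated for exact data by splitting at the support and applying triangle inequalities.

For $\alpha>\beta$, the core of the proof in [1] is lemma 2.17 of that paper. It restricts $x$ to a sublevel set of the penalty, decomposes $\|x\|_{\ell_2}-\|x^\dagger\|_{\ell_2}$ with three auxiliary terms, and estimates one of them as a quotient. The resulting constant depends on the sublevel set. This scheme is used again for nonlinear equations in [9, lemma 3.4 of the arXiv version], and a related inequality for $\|\cdot\|_{\ell_1}^2-\eta\|\cdot\|_{\ell_2}^2$ is derived in [10].

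Our purpose is to prove the theorem without these steps. We use the fact that $\mathcal R_{\alpha,\beta}$ is a minimum of weighted $\ell_1$-norms with weights in $[\alpha-\beta,\alpha]$. Moving from $x$ towards $x^\dagger$ therefore saves at least $\alpha-\beta$ per unit of displacement off the support of $x^\dagger$, and costs at most $\alpha$ per unit on it. The source condition controls this cost, and the error estimates follow from the full step to $x^\dagger$. An infinitesimal step gives the residual bound for $q>1$ exactly as stated in [1]. The argument printed there yields that bound only up to a factor of two.

The ingredients have precedents. Majorization by weighted $\ell_1$-norms underlies reweighted $\ell_1$ minimization [11] and the lifted framework of [12]. Similar weights, depending on two points, appear in [1, equation (2.2)] in the proof of lower semi-continuity, but are not used there for the rate. The splitting at the support follows [4, 7, 8]; adapted to (1.2), the triangle inequalities of [8] would give lemma 2.6 below with $2\alpha$ in place of $2\alpha-\beta$. The passage from a variational inequality to an error bound is the standard one [1, 3]. No result of these papers is assumed in our proofs.

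The paper is organized as follows. Section 2.1 contains the comparison with a weighted norm, section 2.2 the well-posedness, and section 2.3 the convergence rate. The proof of the rate consists of lemma 2.1, lemma 2.6 and theorem 2.7, and is independent of section 2.2.

## 2. Regularizing properties

### 2.1. Preliminaries

Throughout, $1\leqslant q\leqslant2$ and $\alpha>\beta\geqslant0$. We set $\mathcal R_{\alpha,\beta}=+\infty$ outside $\ell_1$ and write $\mathcal R_\eta:=\mathcal R_{1,\eta}$ for $0\leqslant\eta<1$. A solution of (1.1) with the least value of $\mathcal R_\eta$ is called an $\mathcal R_\eta$-minimum solution. The $i$th unit vector is denoted by $e_i$. Since $\|x\|_{\ell_2}\leqslant\|x\|_{\ell_1}$,

$$\mathcal R_{\alpha,\beta}(x)\geqslant(\alpha-\beta)\|x\|_{\ell_1}. \tag{2.1}$$

**Lemma 2.1 (Comparison).** *For every $x\in\ell_1$ there are weights $w_i\in[\alpha-\beta,\alpha]$ such that*

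$$\mathcal R_{\alpha,\beta}(x)-\mathcal R_{\alpha,\beta}(z)\geqslant\sum_i w_i\,(|x_i|-|z_i|)\qquad\forall\,z\in\ell_1. \tag{2.2}$$

**Proof.** Take $w_i=\alpha-\beta|x_i|/\|x\|_{\ell_2}$, or $w_i=\alpha$ if $x=0$. Then $\mathcal R_{\alpha,\beta}(x)=\sum_iw_i|x_i|$, and $\mathcal R_{\alpha,\beta}(z)\leqslant\sum_iw_i|z_i|$ by the Cauchy–Schwarz inequality. ∎

### 2.2. Well-posedness of regularization

We first show that lemma 2.1 also gives the existence, stability and convergence results of [1, theorems 2.11–2.13], with convergence in the $\ell_1$-norm.

**Lemma 2.2 (Compactness).** *A bounded sequence in $\ell_1$ has a subsequence $\{x^n\}$ that converges weakly in $\ell_2$ to some $z\in\ell_1$ and satisfies*

$$\mathcal R_{\alpha,\beta}(z)+(\alpha-\beta)\limsup_n\|x^n-z\|_{\ell_1}\leqslant\limsup_n\mathcal R_{\alpha,\beta}(x^n).$$

**Proof.** Choose a subsequence with a weak limit $z$ in $\ell_2$. It converges componentwise, so $z\in\ell_1$. Apply (2.2) with $x=x^n$. The $i$th term is at least $-\alpha|x^n_i-z_i|$, and also at least $(\alpha-\beta)|x_i^n|-\alpha|z_i|$. Using the first bound for $i\leqslant N$ and the second for $i>N$, we obtain

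$$\mathcal R_{\alpha,\beta}(x^n)-\mathcal R_{\alpha,\beta}(z)\geqslant(\alpha-\beta)\|x^n-z\|_{\ell_1}-(2\alpha-\beta)\Big(\sum_{i\leqslant N}|x_i^n-z_i|+\sum_{i>N}|z_i|\Big).$$

Let $n\to\infty$ and then $N\to\infty$. ∎

**Theorem 2.3 (Existence and stability).** *Problem (1.2) has a minimizer. If $(\alpha_n,\beta_n,y_n)\to(\alpha,\beta,y^\delta)$ with $\alpha_n>\beta_n\geqslant0$, and $x^n$ minimizes the corresponding functional $\mathcal J_n$, then a subsequence of $\{x^n\}$ converges in $\ell_1$ to a minimizer of (1.2).*

**Proof.** Write $\mathcal J=\mathcal J^\delta_{\alpha,\beta}$. A minimizing sequence of $\mathcal J$ is bounded in $\ell_1$ by (2.1). Along a subsequence $\{x^n\}$, lemma 2.2 and the weak lower semi-continuity of the fidelity term give

$$\mathcal J(z)+(\alpha-\beta)\limsup_n\|x^n-z\|_{\ell_1}\leqslant\inf\mathcal J.$$

Hence $z$ is a minimizer and $x^n\to z$ in $\ell_1$.

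For the second assertion, $\mathcal J_n(x^n)\leqslant\mathcal J_n(0)$ and (2.1) bound $\{x^n\}$ in $\ell_1$. Since $\mathcal J_n\to\mathcal J$ uniformly on bounded subsets of $\ell_1$, $\{x^n\}$ is a minimizing sequence of $\mathcal J$, and the first part applies. ∎

**Theorem 2.4 (Convergence).** *Suppose that (1.1) has a solution in $\ell_1$. Let $x^n$ minimize (1.2) for parameters $\alpha_n>\beta_n\geqslant0$ and data $y_n$ with $\|y_n-y\|_Y\leqslant\delta_n$. If $\alpha_n\to0$, $\delta_n^q/\alpha_n\to0$ and $\eta_n:=\beta_n/\alpha_n\to\eta<1$, then a subsequence of $\{x^n\}$ converges in $\ell_1$ to an $\mathcal R_\eta$-minimum solution.*

**Proof.** For any solution $u\in\ell_1$ of (1.1),

$$\frac1{q\alpha_n}\|Ax^n-y_n\|_Y^q+\mathcal R_{\eta_n}(x^n)\leqslant\frac{\delta_n^q}{q\alpha_n}+\mathcal R_{\eta_n}(u).$$

Thus $\{x^n\}$ is bounded in $\ell_1$, $Ax^n\to y$, and $\limsup_n\mathcal R_\eta(x^n)\leqslant\mathcal R_\eta(u)$. Lemma 2.2, applied to $\mathcal R_\eta$, provides a subsequence and a solution $z$ of (1.1), both independent of $u$, with

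$$\mathcal R_\eta(z)+(1-\eta)\limsup_n\|x^n-z\|_{\ell_1}\leqslant\mathcal R_\eta(u).$$

So $z$ is an $\mathcal R_\eta$-minimum solution, and the choice $u=z$ shows that $x^n\to z$ in $\ell_1$. ∎

Both arguments apply to every subsequence. Hence the whole sequence converges whenever the minimizer, respectively the $\mathcal R_\eta$-minimum solution, is unique.

### 2.3. Convergence rate of the regularized solution

We now turn to the main theorem. We use the source condition of [1, assumption 2.16], without requiring $x^\dagger$ to be an $\mathcal R_\eta$-minimum solution.

**Assumption 2.5.** *The element $x^\dagger\neq0$ solves (1.1) and has finite support $I$. For each $i\in I$ there is an $\omega_i\in Y$ with $A^*\omega_i=e_i$.*

Put $K:=\sum_{i\in I}\|\omega_i\|_Y$, and let $c$ be any number with

$$c\geqslant(2\alpha-\beta)K. \tag{2.3}$$

**Lemma 2.6.** *Under assumption 2.5, let $x\in\ell_1$, $h=x-x^\dagger$ and $0\leqslant t\leqslant1$. Then*

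$$\mathcal R_{\alpha,\beta}(x)-\mathcal R_{\alpha,\beta}(x-th)\geqslant t\,\big[(\alpha-\beta)\|h\|_{\ell_1}-c\|Ah\|_Y\big]. \tag{2.4}$$

**Proof.** Apply (2.2) with $z=x-th$. The difference $|x_i|-|z_i|$ equals $t|h_i|$ for $i\notin I$ and is at least $-t|h_i|$ for $i\in I$. So the left side of (2.4) is at least

$$t\Big[(\alpha-\beta)\sum_{i\notin I}|h_i|-\alpha\sum_{i\in I}|h_i|\Big]=t\Big[(\alpha-\beta)\|h\|_{\ell_1}-(2\alpha-\beta)\sum_{i\in I}|h_i|\Big].$$

Finally, $\sum_{i\in I}|h_i|=\sum_{i\in I}|\langle\omega_i,Ah\rangle_Y|\leqslant K\|Ah\|_Y$. ∎

**Theorem 2.7 (Convergence rate $O(\delta)$).** *Let assumption 2.5 and (2.3) hold, and let $x^\delta_{\alpha,\beta}$ be any minimizer of (1.2).*

*Case 1. If $q=1$ and $c<1$, then*

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}\leqslant\frac{1+c}{\alpha-\beta}\,\delta,\qquad\|Ax^\delta_{\alpha,\beta}-y^\delta\|_Y\leqslant\frac{1+c}{1-c}\,\delta. \tag{2.5a}$$

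*Case 2. If $1<q\leqslant2$, then*

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}\leqslant\frac{B}{\alpha-\beta},\qquad\|Ax^\delta_{\alpha,\beta}-y^\delta\|_Y^q\leqslant qB, \tag{2.5b}$$

*where*

$$B:=\frac{\delta^q}{q}+c\delta+\frac{q-1}{q}\,2^{\frac1{q-1}}c^{\frac q{q-1}}.$$

**Proof.** Write $x=x^\delta_{\alpha,\beta}$, $h=x-x^\dagger$, $v=Ax-y^\delta$ and $r=\|v\|_Y$. Since $\mathcal J^\delta_{\alpha,\beta}(x)\leqslant\mathcal J^\delta_{\alpha,\beta}(x^\dagger)$ and $\|Ah\|_Y\leqslant r+\delta$, inequality (2.4) with $t=1$ gives

$$(\alpha-\beta)\|h\|_{\ell_1}+\frac{r^q}{q}\leqslant\frac{\delta^q}{q}+c\delta+cr. \tag{2.6}$$

For $q=1$, this reads $(\alpha-\beta)\|h\|_{\ell_1}+(1-c)r\leqslant(1+c)\delta$, which proves (2.5a). For $q>1$, Young's inequality $cr\leqslant\frac1qr^q+\frac{q-1}qc^{q/(q-1)}$ proves the first bound in (2.5b), even without the factor $2^{1/(q-1)}$.

It remains to prove the second bound in (2.5b), for which we may assume $r>\delta$. By minimality and (2.4),

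$$\frac1q\big(r^q-\|v-tAh\|_Y^q\big)\leqslant tc\|Ah\|_Y,\qquad 0<t\leqslant1.$$

Dividing by $t$ and letting $t\to0$, we find $\langle v,Ah\rangle_Y\leqslant s\|Ah\|_Y$, where $s:=cr^{2-q}$. As $v-Ah=y-y^\delta$,

$$\delta^2\geqslant\|v-Ah\|_Y^2\geqslant r^2-2s\|Ah\|_Y+\|Ah\|_Y^2\geqslant r^2-s^2. \tag{2.7}$$

In particular, $r\leqslant\delta+s$. With $a:=(2c)^{1/(q-1)}$, the weighted arithmetic–geometric mean inequality yields

$$2s=a^{q-1}r^{2-q}\leqslant(q-1)a+(2-q)r\leqslant(q-1)a+\delta+s,$$

so $s\leqslant\delta+(q-1)a$. Multiplying (2.7) by $r^{q-2}$ and using $r^{q-2}\leqslant\delta^{q-2}$, we conclude that

$$r^q\leqslant\delta^q+cs\leqslant\delta^q+c\delta+(q-1)ca\leqslant qB.\qquad\blacksquare$$

**Remark 2.8 (Constants).** With $c=c_1\alpha-c_2\beta$, inequality (2.4) at $t=1$ is the inequality of [1, lemma 2.17], now valid on all of $\ell_1$. Likewise, (2.5a) and (2.5b) are exactly the estimates (2.34a) and (2.34b) of [1, theorem 2.18]. One may take $c_1=2K$ and $c_2=K$. The constants constructed in [1] are also admissible: they involve two positive numbers $m_1,m_2$ and satisfy

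$$c_1\alpha-c_2\beta=\Big[2\alpha-\Big(1-\frac{m_1}{m_2}\Big)\beta\Big]\,|I|\max_{i\in I}\|\omega_i\|_Y\geqslant(2\alpha-\beta)K.$$

The part of our proof that treats the second bound in (2.5b) is not needed for the rate. It serves only to reach the stated bound $qB$, whereas combining (2.35) and (2.36) of [1] gives $2qB$.

**Remark 2.9 (*A priori* estimation).** Fix $\eta\in[0,1)$, and let $\beta=\eta\alpha$ and $c=(2-\eta)K\alpha$. If $q>1$ and $\alpha\sim\delta^{q-1}$, each term of $B$ is $O(\alpha\delta)$. Hence

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_2}\leqslant\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}=O(\delta).$$

For $q=1$, the same rate holds for any fixed $\alpha<1/((2-\eta)K)$.

The *a posteriori* result [1, theorem 2.20] also follows from (2.6).

**Theorem 2.10 (Discrepancy principle).** *Let assumption 2.5 hold, let $\beta=\eta\alpha$ with $0\leqslant\eta<1$, and let $c=c_1\alpha-c_2\beta$ satisfy (2.3). If a minimizer of (1.2) satisfies $\delta\leqslant\|Ax^\delta_{\alpha,\beta}-y^\delta\|_Y\leqslant\tau\delta$ for some $\tau\geqslant1$, then*

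$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_2}\leqslant\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}\leqslant\frac{(c_1-c_2\eta)(\tau+1)\delta}{1-\eta}.$$

**Proof.** For $\delta\leqslant r\leqslant\tau\delta$, (2.6) gives $(\alpha-\beta)\|h\|_{\ell_1}\leqslant c(\tau+1)\delta$. Divide by $\alpha-\beta=(1-\eta)\alpha$. ∎

**Remark 2.11 (Local minimizers).** Theorems 2.7 and 2.10 remain valid for every local minimizer $x\in\ell_1$. Indeed, for small $t>0$, the convexity of the fidelity term and (2.4) give

$$0\leqslant\mathcal J^\delta_{\alpha,\beta}(x-th)-\mathcal J^\delta_{\alpha,\beta}(x)\leqslant t\Big[\frac{\delta^q-r^q}{q}-(\alpha-\beta)\|h\|_{\ell_1}+c\|Ah\|_Y\Big].$$

This implies (2.6), and the rest of the proof uses minimality only for small $t$. For error bounds at local optima with separable non-convex penalties in finite dimensions, see [13].

## 3. Conclusion

We proved the convergence rate theorem of [1] for $\alpha>\beta\geqslant0$ and $1\leqslant q\leqslant2$ under its original source condition. One application of the Cauchy–Schwarz inequality replaces the sublevel set, the auxiliary terms and the quotient estimate of the original proof. The constants are explicit and no larger than before, the residual bound holds as originally stated, and the estimates extend to local minimizers. The argument needs the weights to be bounded away from zero, so it does not give a rate for $\alpha=\beta$.
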